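# Asymptotics of a Clustering Criterion over the Whole Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bharath, Pozdnyakov and Dey proved that the empirical split point of a smooth distribution is asymptotically normal when it is sought in a prescribed range $[a,b]\subset(0,1)$. We remove the range and give necessary and sufficient conditions. Consider a continuous distribution with finite variance, outside an explicit class of critical tails. Asymptotic normality holds if and only if the cross-over function has a largest zero, its derivative there is negative, and either the data are bounded above or $P(W>cx)/P(W>x)\to0$ for every $c>2$. For regularly varying tails the estimator is inconsistent, and we find its limit law. The same tail condition governs any number of clusters. For critical tails, we show that the tail alone does not determine the answer.

## 1. Introduction

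In this article we determine when the empirical split point of Bharath, Pozdnyakov and Dey (2013a), henceforth BPD, is asymptotically normal. This statistic divides a univariate sample into two clusters at the last sign change of the empirical cross-over function, a linear combination of order statistics.

The main result of BPD, their Theorem 3, is a central limit theorem. It assumes a finite variance, a twice continuously differentiable quantile function, and a unique population split point at which the cross-over function has negative slope. It also confines the search to a range $[a,b]\subset(0,1)$ known to contain that point. BPD leave the extension to $(0,1)$ open. They record a tail condition, (M) below, which keeps the population criterion negative near $1$.

The criterion derives from the split function of Hartigan (1978), who proved asymptotic normality of the globally optimal split. Pollard (1982) treated globally optimal $k$-means centres under a second moment and a continuous density, and Serinko and Babu (1992) treated a singular case. Blanchard, Jaffe and Zhivotovskiy (2025) showed that extreme observations can make the global optimum inconsistent when the variance is infinite. These results do not control sign changes far from the optimum.

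The closest work is Bharath, Pozdnyakov and Dey (2013b). It removes the range for normal samples, and states the unrestricted limit theorems, without proof, under the general hypotheses of BPD. Bharath (2013) introduces a version of the criterion on the scale of the data, which we use throughout, and states unrestricted limit theorems for it. We show that these general statements fail for independent Pareto observations.

Our results are as follows.

- Within a range, a negative derivative at one point is necessary and sufficient for asymptotic normality (Theorem 1). No density is required. The derivative of the distribution function may vanish at the split, as it does for separated clusters.
- Over the whole range, and for non-critical tails, we characterize asymptotic normality (Theorem 2). This covers every continuous finite-variance law satisfying (M). Corollary 1 gives the characterization for all sign changes at once.
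- For regularly varying tails, the split point escapes to $1$ with a limiting probability that depends only on the tail index (Theorem 3).
- The same tail condition is necessary and sufficient for the system of cross-over equations that BPD propose, but do not analyse, for more than two clusters (Theorem 4).

Section 2 contains the assumptions and definitions. Section 3 proves the limit theorems and gives examples. Section 4 discusses what remains open.

## 2. Clustering Criterion

### 2.1. Assumptions

Let $W,W_1,W_2,\dots$ be i.i.d. with distribution function $F$ and left-continuous quantile function $Q$. Write $\bar F=1-F$, $J=\{t:0<F(t)<1\}$ and $\omega=\sup J$. For $t\in J$ put
$$\ell(t)=E[W\mid W\le t],\qquad u(t)=E[W\mid W>t].$$
We abbreviate "with probability tending to one" to w.h.p. The assumptions are:

**B1.** $F$ is continuous.

**B2.** $EW^2<\infty$.

**B3.** There is no sequence $x_j\to\infty$ in $J$ along which the law of $W/x_j$, given $W>x_j$, converges weakly to the point mass at $2$.

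A tail that violates B3 is called *critical*. We also consider two tail conditions:
$$\omega<\infty\quad\text{or}\quad\limsup_{x\to\infty}u(x)/x<2, \tag{M}$$
$$\omega<\infty\quad\text{or}\quad\lim_{x\to\infty}\bar F(cx)/\bar F(x)=0\ \text{ for every }c>2. \tag{R}$$
The inequality in (M) is condition (4.1) of BPD.

*Remark 1.* By Fatou's lemma, (M) implies B3. An eventually nonincreasing density also implies B3, since then $P(x<W\le 3x/2)\ge P(7x/4<W\le 9x/4)$ for large $x$.

Conversely, B3 and (R) together imply (M). Indeed, if $\omega=\infty$, then (R) gives $\bar F(3^ix)\le 9^{-i}\bar F(x)$ for all $i\ge1$ and all large $x$. The conditional laws of $W/x$ are therefore uniformly integrable. Each weak limit is supported on $[1,2]$ and, by B3, has mean less than $2$. Apply this along a sequence attaining $\limsup u(x)/x$.

*Remark 2.* Condition (R) holds when there is a density $f$ with $xf(x)/\bar F(x)\to\infty$. This includes normal, gamma, Weibull and lognormal laws and their finite mixtures. It implies that $W_+$ has all moments.

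However, (R) does not follow from (M) and an exponential moment. For an example, take hazard rate $3/x$ on a very sparse sequence of intervals $[y_j,3y_j]$, and hazard rate $1$ on the rest of $(0,\infty)$.

### 2.2. Cross-over Functions and Split Points

Assume B1 and $n\ge3$. Let $W_{(1)}<\dots<W_{(n)}$ be the order statistics and $\bar W$ their mean. Let $L_k$ be the mean of the lowest $k$ of them and $U_k$ the mean of the other $n-k$. On $[(k-1)/n,k/n)$, the empirical cross-over function of BPD takes the value
$$g_k=L_k+U_k-W_{(k)}-W_{(k+1)}\quad(k<n),\qquad g_n=\bar W-W_{(n)}.$$
Call $k$ a *crossing* if $g_kg_{k+1}\le0$. The empirical split point $p_n(a,b)$ is $k/n$ for the largest crossing with $na<k<nb$. If there is no such crossing, it is set to $0$ or $1$.

Almost surely no $g_k$ vanishes, $g_1>0$, and $g_{n-1},g_n<0$. The *unrestricted split point* is therefore
$$p_n^*:=p_n(0,1)=\frac1n\max\{k:g_k>0\}.$$

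Let $F_n$ be the empirical distribution function and $N(t)=nF_n(t)$. Following Bharath (2013), put
$$T(t)=\ell(t)+u(t)-2t,\qquad T_n(t)=L_{N(t)}+U_{N(t)}-2t.$$
The function $T$ is continuous on $J$ and has slope $-2$ wherever $F$ is constant. The cross-over function of BPD is $G=T\circ Q$.

Two deterministic facts connect $g_k$ with $T_n$, and they require no control of spacings. First, $g_k=T_n\big((W_{(k)}+W_{(k+1)})/2\big)$. Hence
$$T_n<0\text{ on }(s,t]\quad\Longrightarrow\quad g_k<0\text{ for }N(s)<k<N(t). \tag{2.1}$$
Second, if $k=N(t)\in[2,n-1]$, then
$$g_{k-1}\ \ge\ L_{k-1}+U_{k-1}-2t\ \ge\ T_n(t)-\frac{U_k-L_{k-1}}{\min(k,\,n-k+1)}. \tag{2.2}$$
The last step uses $L_k-L_{k-1}=(W_{(k)}-L_{k-1})/k$ and $U_k-U_{k-1}=(U_k-W_{(k)})/(n-k+1)$.

## 3. Main Results

We begin with standard empirical process facts; compare Bharath (2013). For $t\in J$ define
$$\eta_t(w)=\frac{w-\ell(t)}{F(t)}\mathbb I_{w\le t}+\frac{w-u(t)}{\bar F(t)}\mathbb I_{w>t},\qquad \tau_t^2=E\eta_t(W)^2>0.$$

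**Lemma 1.** *Assume B1 and B2. Let $K\subset J$ be compact and let $t\in J$.*

*(a) Uniformly on $K$, the differences $F_n-F$ and $T_n-T$ are $O_p(n^{-1/2})$, and the fraction in (2.2) is $O_p(n^{-1})$.*

*(b) If $V_n$ is either $\sqrt n(F_n-F)$ or $\sqrt n(T_n-T)$, then for every $\epsilon>0$,*
$$\lim_{\delta\downarrow0}\limsup_nP\Big(\sup_{|s-t|\le\delta}|V_n(s)-V_n(t)|>\epsilon\Big)=0.$$

*(c) $T_n(t)-T(t)=n^{-1}\sum_i\eta_t(W_i)+o_p(n^{-1/2})$. The pair $\sqrt n\,(F_n(t)-F(t),\,T_n(t)-T(t))$ converges in law to independent centred normal variables $(Z_1,Z_2)$ with variances $F(t)\bar F(t)$ and $\tau_t^2$.*

*Proof.* The classes $\{\mathbb I_{w\le s}\}_s$ and $\{w\mathbb I_{w\le s}\}_s$ have $L^2$ bracketing numbers $O(\epsilon^{-2})$. A class with finite bracketing integral is Donsker (van der Vaart, 1998, Theorem 19.5). By B1, both classes are $L^2$-continuous in $s$.

With $I_n(s)=n^{-1}\sum_iW_i\mathbb I_{W_i\le s}$, we have
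$$T_n(s)+2s=\frac{I_n(s)}{F_n(s)}+\frac{\bar W-I_n(s)}{1-F_n(s)}.$$
Expand this about the population values. The first-order coefficients are continuous in $s$, and the remainder is $O_p(n^{-1})$ uniformly on compact subsets of $J$. This gives all the assertions about $F_n$ and $T_n$. The limits are independent because $\eta_t(W)$ has mean zero on each of $\{W\le t\}$ and $\{W>t\}$.

Finally, $|L_{k-1}|+|U_k|\le Cn^{-1}\sum_i|W_i|$ when $k/n$ stays away from $0$ and $1$. This bounds the fraction in (2.2). ∎

At a zero $t_0$ of $T$ we write $p_0=F(t_0)$, $\eta=\eta_{t_0}$, $\tau=\tau_{t_0}$ and
$$\kappa=\frac{u(t_0)-\ell(t_0)}{2p_0(1-p_0)}.$$

**Lemma 2.** *Assume B1 and B2.*

*(a) If $T(t_0)=0$, then as $t\to t_0$,*
$$T(t)=(\kappa+o(1))\,(F(t)-p_0)-2(t-t_0). \tag{3.1}$$

*(b) $T$ has a zero. If it has a largest zero $t_0$, then $T<0$ on $(t_0,\omega)$.*

*Proof.* For (a), use $t_0-\ell(t_0)=u(t_0)-t_0$ in the identities
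$$\ell(t)-\ell(t_0)=\frac{1}{F(t)}\int_{t_0}^t(w-\ell(t_0))\,dF(w),\qquad u(t)-u(t_0)=\frac1{\bar F(t)}\int_{t_0}^t(u(t_0)-w)\,dF(w).$$

For (b), by continuity and reflection it suffices to show that $T$ takes negative values arbitrarily near $\omega$. Translate so that $EW=0$; then $\ell\le0$. If $\omega<\infty$, we have $T(\omega-)=-\omega<0$.

If $\omega=\infty$, put $\Lambda(x)=E(W-x)_+$, so that $\Lambda'=-\bar F$. Suppose that $T(x)\ge0$ for all large $x$. Then $u(x)\ge2x$, that is, $\Lambda(x)\ge-x\Lambda'(x)$. So $x\Lambda(x)$ is eventually positive and nondecreasing. This contradicts $x\Lambda(x)\le E[W^2\mathbb I_{W>x}]\to0$. ∎

By (3.1), $T'(t_0)$ exists and is negative exactly when
$$f_0:=F'(t_0)\ \text{ exists and }\ \kappa f_0<2. \tag{D}$$
Under (D), set $\gamma=f_0/(2-\kappa f_0)$ and
$$\chi(w)=\mathbb I_{w\le t_0}-p_0+\gamma\,\eta(w),\qquad\sigma^2=E\chi(W)^2=p_0(1-p_0)+\gamma^2\tau^2.$$

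We first consider a range satisfying
$$T(t_0)=0,\qquad 0\le a<p_0<b<1,\qquad T(t)<0\ \text{ whenever } t>t_0\text{ and }F(t)\le b. \tag{3.2}$$
By continuity we can fix $t'<t_0<t''$ in $J$ with $F(t'')>b$ and $T<0$ on $(t_0,t'']$. Define the nondecreasing functions
$$\xi(y)=\max\{t\in[t',t'']:T(t)\ge-y\},\qquad\psi(y)=F(\xi(y))-p_0,$$
where $\xi(y)=t'$ if the set is empty. The next lemma locates the split point without any smoothness assumption.

**Lemma 3.** *Assume B1, B2 and (3.2), and put $Y_n=T_n(t_0)$.*

*(a) If $T\le0$ in a neighbourhood of $t_0$, then $p_n(a,b)$ does not converge in probability to $p_0$.*

*(b) Otherwise, $\xi(y)\to t_0$ as $y\to0$, and $T(\xi(y))=-y$ for small $|y|$. Moreover, there are constants $\epsilon_n=o(n^{-1/2})$ such that w.h.p.*
$$\psi(Y_n-\epsilon_n)-\epsilon_n\ \le\ p_n(a,b)-F_n(t_0)\ \le\ \psi(Y_n+\epsilon_n)+\epsilon_n. \tag{3.3}$$

*Proof.* Note that $N(t'')>nb+1$ w.h.p.

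(a) For small $\delta>0$ we have $F(t_0-\delta)<p_0$, since otherwise $T(t_0-\delta)=2\delta>0$. By Lemma 1, if $\delta$ is small enough, then
$$\liminf_nP\big(T_n<0\text{ on }[t_0-\delta,t'']\big)\ge1/4.$$
By (2.1), with probability at least $1/4-o(1)$ there is no crossing in $(N(t_0-\delta),nb)$. This rules out consistency.

(b) Now $T$ takes positive values arbitrarily close to $t_0$ on the left. The claims about $\xi$ follow from this, from $T<0$ on $(t_0,t'']$, and from continuity.

By a diagonal argument, it suffices to prove (3.3) with $\epsilon_n=\epsilon n^{-1/2}$ for each fixed $\epsilon>0$. Put $t_\pm=\xi(Y_n\pm\epsilon_n)$. For every small fixed $\delta$, w.h.p. $|t_\pm-t_0|<\delta$ and $T_n<0$ on $[t_0+\delta,t'']$. The same therefore holds for some sequence $\delta_n\to0$. By Lemma 1(b), w.h.p. every $t$ with $|t-t_0|\le\delta_n$ satisfies
$$|T_n(t)-T(t)-Y_n|\le\epsilon_n/2,\qquad|F_n(t)-F_n(t_0)-F(t)+p_0|\le\epsilon_n/2. \tag{3.4}$$

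It follows that $T_n<0$ on $(t_+,t'']$ and $T_n(t_-)\ge\epsilon_n/2$. By (2.1), $g_k<0$ for $N(t_+)<k<N(t'')$. By (2.2) and Lemma 1(a), $g_{N(t_-)-1}>0$ w.h.p. Since $F_n(t_\pm)\to p_0\in(a,b)$ in probability, w.h.p.
$$F_n(t_-)-1/n\le p_n(a,b)\le F_n(t_+).$$
The second inequality in (3.4) now gives (3.3). ∎

**Theorem 1.** *Assume B1, B2 and (3.2), and write $p_n=p_n(a,b)$. Then $\sqrt n(p_n-p_0)$ has a centred normal limit if and only if (D) holds. In that case*
$$\sqrt n(p_n-p_0)=\frac1{\sqrt n}\sum_{i=1}^n\chi(W_i)+o_p(1)\ \Rightarrow\ N(0,\sigma^2). \tag{3.5}$$

*Proof.* Under (D), Lemma 3(b) applies. From $T(\xi(y))=-y$ we get $\xi(y)-t_0\sim y/(2-\kappa f_0)$, so $\psi(y)=\gamma y+o(y)$. Now (3.3) and Lemma 1(c) give (3.5).

Conversely, suppose that the limit is $N(0,v)$. Consistency puts us in case (b) of Lemma 3. The functions $\psi_n(y)=\sqrt n\,\psi(y/\sqrt n)$ are nondecreasing. By Helly's theorem, every subsequence has a further subsequence along which $\psi_n$ converges to a nondecreasing $\phi:\mathbb R\to[-\infty,\infty]$ at the continuity points of $\phi$. At such a point $y$, monotonicity gives $\psi_n(y_n)\to\phi(y)$ whenever $y_n\to y$.

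Since $Z_2$ has no atoms, (3.3) and the extended continuous mapping theorem give, along this subsequence,
$$\sqrt n(p_n-p_0)\Rightarrow Z_1+\phi(Z_2).$$
Hence $\phi$ is finite. The variables $Z_1$ and $Z_2$ are independent, so division of characteristic functions shows that $\phi(Z_2)\sim N(0,v-p_0(1-p_0))$. A nondecreasing function of $Z_2$ is determined at its continuity points by its law. Therefore $\phi(y)=\beta y$, where $\beta=\{v-p_0(1-p_0)\}^{1/2}/\tau$.

This limit does not depend on the subsequence, so $\sqrt n\,\psi(\pm n^{-1/2})\to\pm\beta$. By monotonicity, $\psi(y)=\beta y+o(y)$ as $y\to0$. Substituting $t=\xi(y)$ in (3.1) gives
$$\xi(y)-t_0=\tfrac12(1+\kappa\beta)y+o(y).$$
Fix $\epsilon\in(0,1)$ and put $y_\pm=2(1\pm\epsilon)h/(1+\kappa\beta)$. For small $|h|$, the point $t_0+h$ lies between $\xi(y_-)$ and $\xi(y_+)$. Thus $F(t_0+h)-p_0$ lies between $\psi(y_-)$ and $\psi(y_+)$. Letting $h\to0$ and then $\epsilon\to0$, we obtain
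$$F'(t_0)=\frac{2\beta}{1+\kappa\beta}<\frac2\kappa.\qquad∎$$

*Remark 3.* Theorem 1 contains Theorem 3 of BPD. Under their hypotheses, Lemma 2 gives (3.2), and $G'(p_0)=\kappa-2Q'(p_0)<0$ gives (D). Their variable $\theta_{p_0}$ equals $\chi(W)/\gamma$ up to an additive constant, and $G'(p_0)=-1/\gamma$, so the variances agree. For normal data, $\sigma^2=\pi/(4\pi-8)\approx0.688$. The converse is an analogue of the classical characterization of the limit laws of sample quantiles by Smirnov (1949).

We turn to the end of the range. Write $X_m=W_{(n-m+1)}$ for the $m$th largest observation, and put
$$h_m(d)=d+\frac1m\sum_{i=1}^mX_i-X_m-X_{m+1}.$$
Since $L_{n-m}\le\bar W$, for each $d>EW$ we have w.h.p.
$$g_{n-m}\le h_m(d)\quad\text{for all }1\le m<n. \tag{3.6}$$

**Lemma 4.** *Assume B1, B2 and (M), and let $d<\omega$. For all $b<1$ sufficiently close to $1$,*
$$\lim_{r\to\infty}\limsup_nP\big(h_m(d)\ge0\text{ for some }r\le m\le(1-b)n\big)=0. \tag{3.7}$$
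*If (R) also holds, then w.h.p. $h_m(d)<0$ for all $1\le m\le(1-b)n$.*

*Proof.* If $x_0\in J$ and $b>F(x_0)$, then w.h.p. $X_{m+1}>x_0$ for all $m\le(1-b)n$. When $\omega<\infty$, both claims follow on choosing $2x_0>d+\omega$.

Let $\omega=\infty$. Choose $\theta\in(0,1)$ and a positive $x_0\in J$ such that
$$u(x)\le(1+\theta)x\quad\text{and}\quad d\le(1-\theta)x/2\qquad(x\ge x_0).$$
For $\Lambda(x)=E(W-x)_+$, the first inequality reads $\Lambda(x)\le-\theta x\Lambda'(x)$. Integrating it gives
$$\Lambda(y)\le\Lambda(x)(y/x)^{-1/\theta}\le x\bar F(x)(y/x)^{-1/\theta}\qquad(y\ge x\ge x_0).$$
Fix $s$ with $2<s<1+1/\theta$. Then, for $x\ge x_0$,
$$E(W-x)_+^s=s(s-1)\int_x^\infty(y-x)^{s-2}\Lambda(y)\,dy\le Cx^s\bar F(x).$$
Thus the laws of $W/x$ given $W>x$ have uniformly bounded $s$th moments and means at most $1+\theta$.

Given $X_{m+1}=x$, the $m$ larger observations are distributed as an ordered i.i.d. sample from the law of $W$ given $W>x$. If $x\ge x_0$ and $h_m(d)\ge0$, then
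$$\frac1m\sum_{i\le m}\frac{X_i}{x}\ge(1+\theta)+\frac{1-\theta}2.$$
For centred i.i.d. variables, the Marcinkiewicz–Zygmund inequality gives $E|\sum_{i\le m}\zeta_i|^s\le C_sm^{s/2}E|\zeta_1|^s$. Hence, by Markov's inequality,
$$P(h_m(d)\ge0,\ X_{m+1}\ge x_0)\le Cm^{-s/2},$$
with $C$ independent of $m$ and $n$. Summing over $m\ge r$ proves (3.7).

Under (R), it remains to treat each fixed $m$. Put $c=2+1/m$. We have $X_{m+1}\to\infty$ in probability and
$$P(X_1>cX_{m+1}\mid X_{m+1}=x)\le m\bar F(cx)/\bar F(x).$$
So $X_1\le cX_{m+1}$ w.h.p. On that event,
$$h_m(d)\le d+\frac{m-1}mX_1-\frac{2m-1}mX_{m+1}\le d-\frac{X_{m+1}}{m^2},$$
and the right side is negative w.h.p. ∎

**Lemma 5.** *Assume B1 and $E|W|<\infty$. If (R) fails, there is a fixed $m$ with $\limsup_nP(g_{n-m}>0)>0$.*

*Proof.* There are $c>2$, $\delta>0$ and $x_j\to\infty$ such that $\bar F(cx_j)\ge\delta\bar F(x_j)>0$. Choose an integer $r$ with $r(c-2)>1$, and take $n=\lceil1/\bar F(x_j)\rceil$.

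Consider the event that $r$ observations exceed $cx_j$ and all the others are at most $x_j$. Its probability is
$$\binom nr\bar F(cx_j)^rF(x_j)^{n-r}\ge\frac{\delta^r}{e\,r!}-o(1).$$
On this event,
$$g_{n-r-1}=L_{n-r-1}+\frac{\sum_{i\le r}X_i-rX_{r+1}}{r+1}-X_{r+2}\ \ge\ L_{n-r-1}+\frac{r(c-2)-1}{r+1}\,x_j.$$
Since $L_{n-r-1}=O_p(1)$, the claim holds with $m=r+1$. ∎

We can now state the main result.

**Theorem 2.** *Assume B1–B3 and let $p_0\in(0,1)$. Then $\sqrt n(p_n^*-p_0)$ has a centred normal limit if and only if all of the following hold:*

*(i) $T$ has a largest zero $t_0$, and $F(t_0)=p_0$;*

*(ii) condition (D) holds at $t_0$;*

*(iii) condition (R) holds.*

*In that case $p_n^*$ satisfies (3.5). The necessity of (i)–(iii) does not require B3.*

*Proof.* Assume (i)–(iii). By Remark 1, (M) holds. Lemma 4 and (3.6), with $EW<d<\omega$, give $b\in(p_0,1)$ such that w.h.p. $g_k<0$ for all $k\ge nb$. Thus $p_n^*=p_n(0,b)$ w.h.p. Lemma 2(b) gives (3.2), and Theorem 1 applies.

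Conversely, a normal limit implies $p_n^*\to p_0$ in probability. Lemma 5 then gives (iii).

If $T(t)\ge0$, then (2.2) and Lemma 1 give $\liminf_nP(g_{N(t)-1}>0)\ge1/2$. Consistency therefore forces $F(t)\le p_0$. So the set $\{t\in J:T(t)\ge0\}$ stays away from $\omega$, and it is nonempty by Lemma 2. Its largest element $t_0$ is the largest zero of $T$, and $F(t_0)\le p_0$.

Suppose that $F(t_0)<p_0$. Choose $t_0<s<t$ in $J$ with $F(s)<p_0<F(t)$. W.h.p. $T_n<0$ on $[s,t]$, so (2.1) excludes $p_n^*$ from $(F_n(s),F_n(t))$. This contradicts consistency and proves (i).

Finally, for any $b\in(p_0,1)$, consistency gives $p_n^*=p_n(0,b)$ w.h.p. Theorem 1 yields (ii). ∎

If both ends of the sample are considered, the second moment need not be assumed. Let $np_n^\circ$ be the first crossing.

**Corollary 1.** *Assume B1 and $E|W|<\infty$, let B3 hold for both $W$ and $-W$, and let $p_0\in(0,1)$. The following are equivalent.*

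*(a) Both $\sqrt n(p_n^\circ-p_0)$ and $\sqrt n(p_n^*-p_0)$ have centred normal limits.*

*(b) $T$ has exactly one zero $t_0$, $F(t_0)=p_0$, (D) holds, and (R) holds for both $W$ and $-W$.*

*In that case $p_n^*-p_n^\circ=o_p(n^{-1/2})$, so every choice of crossing satisfies (3.5).*

*Proof.* Replacing $W$ by $-W$ turns $g_k$ into $-g_{n-k}$ for $k<n$. It turns $T(t)$ into $-T(-t)$ and $p_n^*$ into $1-1/n-p_n^\circ$. By Lemma 5, either statement implies (R) for both $W$ and $-W$, and hence B2.

Apply Theorem 2 to $W$ and to $-W$. Two zeros of $T$ with the same value of $F$ coincide, because $T$ is strictly decreasing where $F$ is constant. This gives the equivalence. The resulting expansions of $p_n^*$ and $p_n^\circ$ have the same leading term. ∎

When (R) fails but (M) holds, an arbitrarily slowly growing restriction is enough.

**Corollary 2.** *Assume B1, B2, (M), and (i) and (ii) of Theorem 2. If $r_n\to\infty$ and $r_n=o(n)$, then $p_n(0,1-r_n/n)$ satisfies (3.5).*

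*Proof.* By (3.6) and (3.7), this statistic equals $p_n(0,b)$ w.h.p. for some fixed $b\in(p_0,1)$. Apply Theorem 1. ∎

### 3.1. Regularly Varying Tails

BPD give regularly varying tails as an example of (M). Such tails violate (R), and the effect on $p_n^*$ can be described exactly. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and define
$$A_m=\Big\{\frac1m\sum_{i\le m}\Gamma_i^{-1/\alpha}>\Gamma_m^{-1/\alpha}+\Gamma_{m+1}^{-1/\alpha}\Big\},\qquad\pi_\alpha=P\Big(\bigcup_{m\ge1}A_m\Big).$$

**Theorem 3.** *Assume B1, B2, and (i) and (ii) of Theorem 2. Let $\bar F$ be regularly varying with index $-\alpha$, where $\alpha>2$. Then $3^{-\alpha}\le\pi_\alpha<1$ and*
$$p_n^*\Rightarrow(1-\pi_\alpha)\delta_{p_0}+\pi_\alpha\delta_1.$$
*Moreover, with $\Phi$ the standard normal distribution function,*
$$P\big(\sqrt n(p_n^*-p_0)\le z\big)\to(1-\pi_\alpha)\,\Phi(z/\sigma)\qquad(z\in\mathbb R).$$

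*Proof.* Put $a_n=Q(1-1/n)$. We use three classical facts (Resnick, 1987):

- $u(x)/x\to\alpha/(\alpha-1)$, so (M) holds;
- $a_n=n^{1/\alpha+o(1)}=o(\sqrt n)$;
- $(X_i/a_n)_{i\le r+1}\Rightarrow(\Gamma_i^{-1/\alpha})_{i\le r+1}$ for each fixed $r$.

Since $L_{n-m}=O_p(1)$ and the boundary of $A_m$ is null, the indicators of $\{g_{n-m}>0\}$, $m\le r$, converge jointly in law to those of $A_m$.

These indicators are asymptotically independent of $S_n=n^{-1/2}\sum_i\chi(W_i)$, by the usual argument for sums and extremes. Condition on $X_1,\dots,X_{r+1}$, with $X_{r+1}=x$. As $|\chi(w)|\le C(1+|w|)$, these observations contribute $O_p(a_n/\sqrt n)$ to $S_n$. The others form an i.i.d. sample from the law of $W$ given $W\le x$. Under that law $\chi$ has mean $O(x\bar F(x))$, and $n\bar F(X_{r+1})=O_p(1)$, so centring also costs $O_p(a_n/\sqrt n)$. The conditional variance of $\chi$ tends to $\sigma^2$, and Lindeberg's condition follows from $E\chi(W)^2<\infty$. The conditional law of $S_n$ therefore converges in probability to $N(0,\sigma^2)$.

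Choose $b>p_0$ as in Lemma 4. By (3.6) and (3.7), the following holds outside an event whose upper limiting probability tends to zero as $r\to\infty$. If $g_{n-m}>0$ for some $m\le r$, then $p_n^*\ge1-r/n$; otherwise $p_n^*=p_n(0,b)$. Apply Theorem 1, and let first $n$ and then $r$ tend to infinity. This proves both limit statements.

The ratios $R_j=(\Gamma_{j+1}/\Gamma_j)^{1/\alpha}$ are independent, with $P(R_j>x)=x^{-\alpha j}$ for $x\ge1$. In terms of them,
$$A_m=\Big\{\frac1m\sum_{i\le m}\prod_{j=i}^{m-1}R_j>1+\frac1{R_m}\Big\},$$
which is increasing in every $R_j$. Since $\{R_1>3\}\subset A_2$, we have $\pi_\alpha\ge3^{-\alpha}$.

By (3.6), (3.7) and the convergence of the indicators, $P(\bigcap_{m>r}A_m^c)>0$ for some $r$. Also $P(\bigcap_{m\le r}A_m^c)>0$, because this event occurs when $R_1,\dots,R_r$ are close to $1$. Decreasing events determined by independent variables are nonnegatively correlated (Harris, 1960). Hence $\pi_\alpha<1$. ∎

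*Remark 4.* Take $\bar F(t)=t^{-\alpha}$ for $t\ge1$, with $\alpha>2$. Then
$$\frac{T(t)}t=\frac{\alpha}{\alpha-1}\Big(1+\frac{t^{\alpha-1}-1}{t^\alpha-1}\Big)-2.$$
The derivative of this function has the sign of $\alpha t-(\alpha-1)-t^\alpha$, which is negative for $t>1$. The function decreases from $1/(\alpha-1)$ to $(2-\alpha)/(\alpha-1)$. So $T$ has a unique zero, with negative derivative.

After standardization, this law satisfies all the hypotheses of BPD, as well as (M). Yet $p_n^*$ is inconsistent by Theorem 3. Thus Theorems 1 and 2 of Bharath, Pozdnyakov and Dey (2013b) need an additional tail assumption; their normal case is covered by Theorem 2 above. The same applies to Theorem 4 of Bharath (2013), since $g_{n-m}>0$ implies $\sup\{t:T_n(t)\ge0\}\ge X_{m+1}$.

### 3.2. More than Two Clusters

Fix the number $\nu\ge1$ of split points. Call an integer vector $\mathbf k$ *admissible* if $0=k_0<k_1<\dots<k_\nu<k_{\nu+1}=n$. Let $M_j(\mathbf k)$ be the mean of the $W_{(i)}$ with $k_{j-1}<i\le k_j$. For $0<p_1<\dots<p_\nu<1$, let $c_j(\mathbf p)$ be the mean of $Q$ over the $j$th interval of the resulting partition of $(0,1)$. The system proposed in Remark 1 of BPD and its population version are
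$$g^j(\mathbf k)=M_j+M_{j+1}-W_{(k_j)}-W_{(k_j+1)},\qquad G^j(\mathbf p)=c_j+c_{j+1}-2Q(p_j),\qquad j\le\nu.$$

We define a solution by the argument behind the fixed point theorem of Tarski (1955). Each $g^j$ is nondecreasing in $k_i$ for $i\ne j$. The admissible vectors with $\mathbf g(\mathbf k)\ge0$ are therefore closed under coordinatewise maxima, and they include $(1,\dots,\nu)$. Let $\mathbf k^*$ be the greatest of them. With $\mathbf e_j$ the $j$th unit vector, maximality gives
$$g^j(\mathbf k^*)\ge0>g^j(\mathbf k^*+\mathbf e_j)\quad\text{whenever }\mathbf k^*+\mathbf e_j\text{ is admissible}. \tag{3.8}$$
Put $\mathbf p_n^*=\mathbf k^*/n$. For $\nu=1$ this is $p_n^*$.

Given a zero $\mathbf q$ of $\mathbf G$, put $y_j=Q(q_j)$ for $1\le j\le\nu$, together with $q_0=0$, $q_{\nu+1}=1$, $y_0=-\infty$ and $y_{\nu+1}=\infty$. Define
$$\zeta_j(w)=\frac{w-c_j(\mathbf q)}{q_j-q_{j-1}}\,\mathbb I_{y_{j-1}<w\le y_j},\qquad\boldsymbol\eta=(\zeta_j+\zeta_{j+1})_{j\le\nu}.$$

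**Theorem 4.** *Assume B1–B3, and let $Q$ be continuous on $(0,1)$. Let $\mathbf q$ be a zero of $\mathbf G$ such that no other zero satisfies $\mathbf p\ge\mathbf q$ coordinatewise. Suppose that $Q$ is differentiable at $q_1,\dots,q_\nu$ and that $H=\mathbf G'(\mathbf q)$ is invertible. If (R) holds, then $\sqrt n(\mathbf p_n^*-\mathbf q)\Rightarrow N(0,\Sigma)$, where*
$$\Sigma=\big(\min(q_i,q_j)-q_iq_j\big)_{i,j\le\nu}+H^{-1}\operatorname{Cov}(\boldsymbol\eta(W))\,H^{-\top}.$$
*If (R) fails, then $\mathbf p_n^*$ is inconsistent.*

*Proof.* If $g_{n-m}>0$ and $n-m\ge\nu$, then $\mathbf g(1,\dots,\nu-1,n-m)\ge0$, so $k_\nu^*\ge n-m$. Lemma 5 thus proves the last assertion. From now on assume (R), and hence (M).

*Localization.* Extend $\mathbf G$ continuously to $\mathcal S_\delta=\{\delta\le p_1\le\dots\le p_\nu\le1-\delta\}$ by setting $c_j=Q(p_j)$ when the $j$th interval is empty. Almost surely, the empirical quantile function converges to $Q$ locally uniformly and in $L^1(0,1)$. Each $M_j$ is its mean over an interval. Hence, for every $\delta>0$,
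$$\max_{\mathbf k\text{ admissible},\ \mathbf k/n\in\mathcal S_\delta}|\mathbf g(\mathbf k)-\mathbf G(\mathbf k/n)|\to0\quad\text{a.s.} \tag{3.9}$$

For small $\epsilon>0$, we have $\mathbf G(\mathbf q+\epsilon H^{-1}\mathbf 1)=\epsilon\mathbf 1+o(\epsilon)>0$. By (3.9) and maximality, $\mathbf p_n^*\ge\mathbf q-o_p(1)$.

For an upper bound we use induction on $j$, starting from $b_0=0$. Suppose that $k_{j-1}^*\le nb_{j-1}$ w.h.p., with $b_{j-1}<1$. The mean of $Q$ over $(b_{j-1},1)$ is less than $\omega$. So for some $d<\omega$, w.h.p.
$$M_j(\mathbf k^*)\le U_{\lfloor nb_{j-1}\rfloor}\le d.$$
Also $M_{j+1}(\mathbf k^*)\le U_{k_j^*}$. Therefore $0\le g^j(\mathbf k^*)\le h_{n-k_j^*}(d)$ w.h.p. Lemma 4 gives $b_j<1$ with $k_j^*\le nb_j$ w.h.p. Consequently $\mathbf p_n^*\in\mathcal S_\delta$ w.h.p. for some $\delta>0$.

*Consistency.* By (3.9), the distance from $\mathbf p_n^*$ to the compact set $\{\mathbf G\ge0\}\cap\mathcal S_\delta$ tends to zero in probability. No point of this set has two equal coordinates. Indeed, if $j$ is the first index with $p_j=p_{j+1}$, then $G^j=c_j-Q(p_j)<0$, because B1 makes $Q$ strictly increasing.

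So w.h.p. every $\mathbf k^*+\mathbf e_j$ is admissible. Now (3.8) and (3.9) give $\mathbf G(\mathbf p_n^*)\to0$ in probability. The lower bound and the assumption on $\mathbf q$ imply that $\mathbf p_n^*\to\mathbf q$ in probability.

*Expansion.* Let $\mathbf k$ be any random admissible vector with $\mathbf k/n\to\mathbf q$ in probability. Put $z_j=k_j/n-F_n(y_j)$ and $\rho=n^{-1/2}+|\mathbf k/n-\mathbf q|$. Since $W_{(k_j)}\to y_j$, Lemma 1(b) gives $F(W_{(k_j)})=q_j+z_j+o_p(n^{-1/2})$. Hence
$$W_{(k_j)}=y_j+Q'(q_j)z_j+o_p(\rho),$$
and the same holds for $W_{(k_j+1)}$.

The lowest $k_j$ observations and the observations at most $y_j$ differ by $n|z_j|$ points, all within $o_p(1)$ of $y_j$. Write $c_j=c_j(\mathbf q)$ and let bars denote sample means. Then
$$\frac{k_j-k_{j-1}}n(M_j-c_j)=(q_j-q_{j-1})\bar\zeta_j+(y_j-c_j)z_j-(y_{j-1}-c_j)z_{j-1}+o_p(\rho),$$
where terms containing $z_0$ or $z_{\nu+1}$ are omitted. Thus $M_j=c_j+\bar\zeta_j+\nabla c_j(\mathbf q)\cdot\mathbf z+o_p(\rho)$, and
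$$\mathbf g(\mathbf k)=\bar{\boldsymbol\eta}+H\mathbf z+o_p(\rho).$$

Applying this to both sides of (3.8) gives $\bar{\boldsymbol\eta}+H\mathbf z=o_p(\rho)$ at $\mathbf k^*$. Since $H$ is invertible, $\rho=O_p(n^{-1/2})$ and
$$\mathbf p_n^*=(F_n(y_j))_{j\le\nu}-H^{-1}\bar{\boldsymbol\eta}+o_p(n^{-1/2}).$$
The two leading terms are uncorrelated, and the central limit theorem completes the proof. ∎

### 3.3. An Example: A Critical Tail

Assumption B3 cannot be deleted from Theorem 2. Nor can it be avoided by replacing (R) with another condition on the tail.

**Proposition 1.** *There are two distribution functions that coincide on a right half-line and satisfy B1, B2 and (i)–(iii) of Theorem 2, such that $p_n^*$ is inconsistent for one and satisfies (3.5) for the other.*

*Proof.* Fix a large $j_0$. For $j\ge j_0$ put
$$x_j=2^j-1,\qquad s_j=e^{-j^2},\qquad u_j=(2x_j-s_j^4)\frac{1-s_j}{1-2s_j}.$$
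For $j>j_0$, spread mass $s_{j-1}-s_j$ uniformly on the interval $I_j$ with right endpoint $x_j$ and midpoint
$$\frac{s_{j-1}u_{j-1}-s_ju_j}{s_{j-1}-s_j}=x_j-1+o(1).$$
These intervals have lengths in $[1,3]$. By telescoping, $\bar F(x_j)=s_j$ and $u(x_j)=u_j$. Spread the remaining mass uniformly on an interval of length $2$, placed so that $EW=\mu$. The two laws correspond to $\mu=0$ and $\mu=-10$. In both cases the last interval lies in $[-12,2]$, and B1 and B2 hold.

Fix $c>2$. If $x_j-3\le x\le x_{j+1}-3$ and $j$ is large, then $\bar F(cx)/\bar F(x)\le s_{j+1}/s_j\to0$. So (R) holds.

From $F\ell+\bar Fu=\mu$ we obtain
$$T(x_j)=\frac{\mu}{1-s_j}-s_j^4<0.$$
If $x=x_j-y\in I_j$, then $(x,x_j]$ has mass at least $ys_j$. Hence
$$u(x_j)-u(x)\ge\frac y{1+y}(u_j-x_j)\ge2y,$$
and so $T(x)\le T(x_j)$. On the gaps, $T$ has slope $-2$. Its largest zero is therefore $x_{j_0}+T(x_{j_0})/2$, which lies in the gap $(2,x_{j_0})$. Thus (i) and (ii) hold, with $f_0=0$.

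*The case $\mu=0$.* Take $n=\lceil s_j^{-6}\rceil$ and $N=N(x_j)$, so that $(n-N)/(ns_j)\to1$ in probability. Given $N$, the difference $T_n(x_j)-T(x_j)$ is a sum of independent centred variables. Its variance is at least $\operatorname{Var}(W\mid W\le x_j)/n$, and this conditional variance of $W$ is bounded below. The third absolute moments of the summands add up to $O_p(8^j/(ns_j)^2)$. The Lyapunov ratio is thus $O_p(8^js_j)=o_p(1)$, so the standardized sum is conditionally asymptotically normal.

Both $T(x_j)=-s_j^4$ and the fraction in (2.2), which is $O_p(2^j/(ns_j))$, are $o_p(n^{-1/2})$. Therefore $\liminf_jP(g_{N-1}>0)\ge1/2$. Since $N/n\to1$, the split point is inconsistent.

*The case $\mu=-10$.* Let $\Delta_j$ be the average of $(W_i-x_{j+1})_+$ over the observations exceeding $x_j$, with $\Delta_j=0$ if there are none. For every $n$ we have $E\Delta_j\le u_{j+1}s_{j+1}/s_j$, and this bound is summable in $j$.

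W.h.p. $\bar W\le-9$. On that event, $X_{m+1}\in I_j$ implies
$$g_{n-m}\le-9+(x_{j+1}+\Delta_j)-2(x_j-3)=\Delta_j-2.$$
Given $\epsilon>0$, choose $j_1>j_0$ with $\sum_{j>j_1}u_{j+1}s_{j+1}/s_j<\epsilon$, and take $b\in(F(x_{j_1}),1)$. Markov's inequality gives
$$\limsup_nP\big(p_n^*\ne p_n(0,b)\big)\le\epsilon.$$
Theorem 1 applies for each such $b$, with the same $\chi$. Letting $\epsilon\to0$ proves (3.5). ∎

## 4. Discussion

The range $[a,b]$ guards against two different effects. The population criterion may be nonnegative far in the tail, and (M) excludes this. A bounded number of extreme observations may also create a crossing that has no population counterpart, and excluding this requires (R). For the distributions with $xf(x)/\bar F(x)\to\infty$ listed in Remark 2, no range is needed. For regularly varying tails with $\alpha>2$, it is enough to ignore crossings among the top $r_n$ indices, however slowly $r_n$ grows.

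Some questions remain. For critical tails we have proved only that (i)–(iii) are necessary, and Proposition 1 shows that an exact criterion there must also involve the body of the distribution. For more than two clusters we have proved that the tail condition is necessary, but have not examined whether the smoothness assumptions are. Dependent observations are not treated here.
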